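\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}_{+}}
\newcommand{\lest}{\leq_{\mathrm{st}}}
\newcommand{\eqd}{\overset{d}{=}}

\title{An arrival theorem inequality for multiclass retrial systems and branching networks with monotone rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a single server retrial system with Poisson arrivals, any number of orbits and general class dependent service times, and ask whether an empty orbit is good or bad news for its competitors. It is good news. Under the constant retrial policy and the usual traffic condition, in steady state and given an idle server, conditioning on an empty orbit makes the other orbits jointly and strictly smaller in the stochastic order. This follows from an inequality version of the arrival theorem, which we prove for open Markovian networks with batch arrivals, subcritical branching and service rates that are nondecreasing in the local queue length. Under the traffic condition, a customer who completes service leaves behind a copy of the stationary state plus a nonnegative excess. The excess vanishes at all stations only in Jackson networks. For single server stations, the product of geometric laws with the true utilizations is therefore a lower bound for all joint tail probabilities, although a six-station example shows that two queues need not be positively quadrant dependent. For the symmetrical retrial system with finite second moments we compute the size of the effect.
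\end{abstract}

\section{Introduction}
In a multiclass retrial system, a blocked customer waits in the orbit of its class, and the orbits compete for the server whenever it becomes free; see \cite{fal,art} for background. This competition couples the orbits in two opposite ways. A long service fills all of them at once, which favours positive dependence. A successful retrial shortens one orbit and then lets the others grow, which favours negative dependence. It is natural to ask which effect prevails. If the server is idle and orbit $1$ is empty, should we expect the other orbits to be shorter or longer than usual?

\subsection{Related work and applications}
Under the constant retrial policy the stationary distribution has been obtained for two orbits through boundary value problems. Avrachenkov, Nain and Yechiali \cite{avr} treated common exponential service times, and tail asymptotics for their model are given in \cite{song}. Dimitriou \cite{dim} allowed general service times, with one distribution for primary customers and one for each orbit. That model, motivated by relay assisted wireless networks and by call centers with a call-back option, is our starting point. Stability of a closely related two-class system is settled in \cite{amn}. The contour integrals in \cite{avr,dim} do not display the sign of the dependence, and the method is specific to two orbits. The sign matters in applications, since a relay usually observes only its own buffer and the channel.

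When its busy periods are removed, the model of \cite{dim} becomes a Jackson network in which customers arrive in batches and each service creates a further batch. Such \emph{branching networks} were studied by Br\'azdil and Kiefer \cite{bk}, who proved stability under the traffic condition for single server stations and bounded batches, and noted that the product form fails. Without batches the queues are independent \cite{jac}, and by the arrival theorem a moving customer sees the others in their stationary distribution \cite{kel,sm}. Melamed and Whitt \cite{mw} express the difference between such event averages and time averages as a covariance. We determine the sign of that covariance.

Product-form stochastic bounds for batch networks have been obtained by comparison with modified networks \cite{mt,eco}. Positive dependence is known for fork-join queues \cite{bms}, where the queues do not feed each other. The usual tool for Markov chains, Harris' inequality \cite{har}, requires every jump to be between comparable states. It does not apply here, because a retrial lowers one coordinate and raises others.

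\subsection{Our contribution}
Our main result, Theorem \ref{main}, concerns subcritical branching networks that satisfy the traffic condition and whose service rates are nondecreasing in the local queue length. It states that the queue length vector left behind at a service completion is stochastically larger than the stationary one. The excess is bounded by the rest of the customer's family, whatever the rates. The number of stations is arbitrary and only first moments are assumed. Jackson's theorem is the case of equality. To our knowledge the inequality is new even for Jackson networks with batch arrivals and ordinary routing.

For the retrial system this answers the question above, for any number of orbits and all service time distributions with finite positive means (Theorem \ref{ret}). It also gives a lower bound, in closed form, for the constant $\Pi(0,0)$ that \cite{dim} obtains from a Riemann boundary value problem. The inequality is not a consequence of association: Proposition \ref{cex} exhibits a network in our class in which two queues are not even positively quadrant dependent.

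Section \ref{model} describes the model, and Section \ref{gen} states the results for networks, which are proved in Section \ref{ana}. Sections \ref{asym} and \ref{sym} treat the general and the symmetrical retrial system, and Section \ref{num} contains a numerical example.

\section{The model}\label{model}
Customers of class $i=1,\dots,N$ arrive in independent Poisson streams of rates $\lambda_i>0$, and $\lambda=\sum_i\lambda_i$. A customer who finds the server idle is served at once, for a time distributed as $B_0$. Otherwise it joins orbit $i$. When this orbit holds $n$ customers it generates retrials at total rate $\theta_i(n)$, where
\begin{equation}\label{mono}
0=\theta_i(0)<\theta_i(1)\leq\theta_i(2)\leq\dots\leq\theta_i(\infty):=\sup_n\theta_i(n)\leq\infty .
\end{equation}
A retrial that finds the server idle starts a service distributed as $B_i$. Service times are independent, and $B_k$ has Laplace-Stieltjes transform $\beta_k^*$, mean $\bar b_k\in(0,\infty)$ and second moment $\bar b_k^{(2)}\leq\infty$. The \emph{constant policy} is $\theta_i(n)=\theta_i\mathbf 1_{n>0}$, and \eqref{mono} also covers the classical and the linear policies. The model of \cite{dim} has $N=2$ and the constant policy, with $B_0$ denoted there by $B_3$.

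We run the clock only while the server is idle. The vector of orbit lengths is then a Markov chain $X(t)$ on $\Z^N$ with transitions
\begin{equation}\label{net}
x\to x+A_0\ \text{ at rate }\lambda,\qquad x\to x-e_i+A_i\ \text{ at rate }\theta_i(x_i),\quad i=1,\dots,N.
\end{equation}
Here $e_i$ is the $i$th unit vector, and $A_k=(A_{k1},\dots,A_{kN})$, drawn afresh at each transition, counts the arrivals during a service $B_k$. Writing $z^x=\prod_jz_j^{x_j}$, its generating function is
\begin{equation}\label{gk}
g_k(z)=Ez^{A_k}=\beta_k^*\Big(\sum_j\lambda_j(1-z_j)\Big).
\end{equation}

More generally, by a \emph{branching network} we mean a chain \eqref{net} with rates satisfying \eqref{mono} and arbitrary $\Z^N$-valued batches $A_0,\dots,A_N$ of finite mean, such that $M=(EA_{ij})_{i,j\geq1}$ has spectral radius less than one. We still write $g_k(z)=Ez^{A_k}$. An external batch and all its descendants form a \emph{family}, which is a subcritical multitype Galton-Watson forest. Let $T=(T_1,\dots,T_N)$ count its members by type, and define the row vector
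\begin{equation}\label{traffic}
\gamma=\lambda ET=\lambda\,EA_0\,(I-M)^{-1}.
\end{equation}
Families are finite, so the chain does not explode and can reach $0$ from every state. We assume throughout the \emph{traffic condition}
\begin{equation}\label{stab}
0<\gamma_i<\theta_i(\infty),\qquad i=1,\dots,N.
\end{equation}
Let $T^{(i)}$ be the family of a typical customer of type $i$, that is, $P(T^{(i)}=v)=v_iP(T=v)/ET_i$. Its law does not depend on the rates $\theta_j$.

Vectors are ordered componentwise, and $|x|=\sum_jx_j$. We write $U\lest V$ if $Ef(U)\leq Ef(V)$ for every bounded nondecreasing $f$.

\section{General results}\label{gen}
Let $X$ have the stationary distribution $p$ of \eqref{net}. The state $X^{(i)}$ left behind by a customer who completes service at station $i$, before its offspring are added, has distribution
\begin{equation}\label{palm}
P(X^{(i)}=x)=\frac{\theta_i(x_i+1)\,p(x+e_i)}{E\theta_i(X_i)} .
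\end{equation}

\begin{theorem}\label{main}
A branching network satisfying \eqref{stab} has a unique stationary distribution, and $E\theta_i(X_i)=\gamma_i$. For every $i$ there is a $\Z^N$-valued random vector $Y^{(i)}$, defined jointly with $X$, such that
\[
X^{(i)}\eqd X+Y^{(i)},
\]
with the following properties.
\begin{enumerate}
\item[(i)] Conditionally on $X=x$, $Y^{(i)}\lest T^{(i)}-e_i$. Hence, with $T^{(i)}$ independent of $X$,
\begin{equation}\label{sand}
X\ \lest\ X^{(i)}\ \lest\ X+T^{(i)}-e_i .
\end{equation}
\item[(ii)] For $z\in[0,1]^N$ and every $x$ with $p(x)>0$,
\begin{equation}\label{ident}
\sum_{i=1}^N\gamma_i\,(z_i-g_i(z))\,E\big[z^{Y^{(i)}}\,\big|\,X=x\big]=\lambda\,(g_0(z)-1).
\end{equation}
\item[(iii)] $P(X=0,\,Y^{(i)}=y)>0$ whenever $P(A_0=y+e_i)>0$.
\item[(iv)] $X^{(i)}\eqd X$ for all $i$ if and only if $|A_k|\leq1$ a.s.\ for $k=0,\dots,N$.
\end{enumerate}
\end{theorem}

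By \eqref{palm} and \eqref{sand}, the service rate of a station is nonnegatively correlated with every bounded nondecreasing function of the present state. The same holds for the past and the future.

\begin{theorem}\label{path}
Let $X(t)$, $t\in\mathbb R$, be a stationary branching network satisfying \eqref{stab}. For all $i$, all real $t_1,\dots,t_k$ and every bounded nondecreasing $F$,
\[
\mathrm{Cov}\big(\theta_i(X_i(0)),\,F(X(t_1),\dots,X(t_k))\big)\geq0 .
\]
\end{theorem}

\subsection{Special cases}
\paragraph{Jackson networks and infinite server stations} If $|A_k|\leq1$ for all $k$, then (iv) reads $\theta_i(x_i+1)p(x+e_i)=\gamma_ip(x)$, which is the product form. If all $\theta_i(n)$ are proportional to $n$, families do not interact, and \eqref{sand} follows from the Palm formula for Poisson cluster processes \cite{dvj}. Theorem \ref{main} says that this description survives when customers both branch and wait for each other.

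\paragraph{Single server stations} This case corresponds to the constant retrial policy.

\begin{corollary}\label{single}
Assume \eqref{stab}, let $\theta_i(n)=\theta_i\mathbf 1_{n>0}$ for all $i$, and put $u_i=\gamma_i/\theta_i$. Then $P(X_i>0)=u_i$ and
\begin{equation}\label{news}
(X\mid X_i=0)\ \lest\ X\ \lest\ (X-e_i\mid X_i>0).
\end{equation}
Moreover, for all $k\in\Z^N$ and $J\subseteq\{1,\dots,N\}$,
\begin{equation}\label{orth}
P(X\geq k)\geq\prod_{i=1}^Nu_i^{k_i},\qquad P(X_j=0\text{ for all }j\in J)\geq\prod_{j\in J}(1-u_j).
\end{equation}
\end{corollary}
\begin{proof}
We have $\theta_iP(X_i>0)=\gamma_i$ and $X^{(i)}\eqd(X-e_i\mid X_i>0)$, which gives the second inequality in \eqref{news}. It implies $X\lest(X\mid X_i>0)$. The first inequality follows, since the law of $X$ is a mixture of the two conditional laws. Next,
\[
P(X\geq k+e_i)=u_iP(X^{(i)}\geq k)\geq u_iP(X\geq k),
\]
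and $P(X\in D,\,X_i=0)\geq(1-u_i)P(X\in D)$ for every decreasing set $D$. Induction gives \eqref{orth}.
\end{proof}

In particular, $\{X_i\geq1\}$ and $\{X_j\geq n\}$ are nonnegatively correlated for every $n$. This can fail when both thresholds exceed one.

\begin{proposition}\label{cex}
There is a feedforward Jackson network with batch arrivals and six single server stations, satisfying \eqref{stab}, in which
\[
P(X_1\geq3,\,X_2\geq3)<P(X_1\geq3)\,P(X_2\geq3).
\]
\end{proposition}
\begin{proof}
The example is given in the Appendix.
\end{proof}

\section{Detailed analysis of the network}\label{ana}
We write a linear equation for the measures in \eqref{palm}, and lift it to pairs $(x,y)$ in which $y$ counts customers of low priority. For each fixed $x$, the lifted solution turns out to describe the members of one family being served in some order. The mean number of members of each type does not depend on that order, and this forces the $x$-marginal to be proportional to $p$.

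The use of low priority (second class) customers is standard \cite{and}, and shift operators were applied to Jackson networks by Massey \cite{mas}. The new step is Lemma \ref{lift}(c).

\subsection{Preliminary analysis}\label{prel}
In this subsection the rates are bounded, so all the operators below are bounded. We identify finite signed measures on $\Z^N$ with elements of $\ell^1(\Z^N)$, and define
\[
a^v\delta_x=\delta_{x+v},\qquad a_j=a^{e_j},\qquad G_k=E\,a^{A_k},\qquad r_j=a_j-G_j,\qquad c_j\delta_x=\theta_j(x_j)\,\delta_{x-e_j}.
\]
The shifts commute with each other, and so do $c_1,\dots,c_N$. The law $\mu_t$ of the network started empty satisfies
\[
\dot\mu_t=L\mu_t,\qquad \mu_0=\delta_0,\qquad L=\lambda(G_0-I)-\sum_jr_jc_j .
\]

On $\ell^1(\Z^N\times\Z^N)$, let $\hat a^v,\hat a_j,\hat G_k,\hat r_j$ be the same operators acting on the second variable $y$, and let $L_1$ be $L$ acting on the first variable $x$. Put
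\[
\hat c_j\delta_{x,y}=\big(\theta_j(x_j+y_j)-\theta_j(x_j)\big)\delta_{x,y-e_j},\qquad \hat L=L_1-\sum_j\hat r_j\hat c_j,\qquad S\delta_{x,y}=\delta_{x+y}.
\]
By \eqref{mono}, $\hat L$ is the forward generator of a Markov chain. In it, $x$ evolves as the original network, while the $y$-customers and their descendants use the remaining capacity. Adding the two service rates at each station gives $S\hat L=LS$, so $x+y$ also evolves as the original network. Thus two copies with ordered initial states can be kept ordered at all times. In particular, $\mu_t(0)$ is nonincreasing in $t$. Note also that $\hat\mu_t=\mu_t\otimes\delta_0$ satisfies $\frac{d}{dt}\hat\mu_t=\hat L\hat\mu_t$.

With $[U,V]=UV-VU$, the definitions give
\begin{equation}\label{comm}
\begin{aligned}
{}[c_j,a^v]\,\delta_x&=\big(\theta_j(x_j+v_j)-\theta_j(x_j)\big)\,\delta_{x+v-e_j},\\
[\hat c_j,\hat a^v]\,\delta_{x,y}&=\big(\theta_j(x_j+y_j+v_j)-\theta_j(x_j+y_j)\big)\,\delta_{x,y+v-e_j}.
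\end{aligned}
\end{equation}
Both operators are nonnegative, both vanish if $v_j=0$, and $S[\hat c_j,\hat a^v]=[c_j,a^v]S$.

Let $m_1(t),\dots,m_N(t)\in\ell^1(\Z^N\times\Z^N)$ be the solution of
\begin{equation}\label{ode}
\dot m_j=\hat Lm_j-\sum_l[\hat c_j,\hat r_l]\,m_l+\lambda[\hat c_j,\hat G_0]\,\hat\mu_t,\qquad m_j(0)=0 .
\end{equation}

\begin{lemma}\label{lift}
For all $t\geq0$ and all $j$,
\[
\text{\rm(a)}\ \ m_j(t)\geq0,\qquad \text{\rm(b)}\ \ Sm_j(t)=c_j\mu_t,\qquad \text{\rm(c)}\ \ m_0(t):=\lambda\hat G_0\hat\mu_t-\sum_{l=1}^N\hat r_lm_l(t)\geq0 .
\]
\end{lemma}
\begin{proof}
(a) We have $-[\hat c_j,\hat r_l]=[\hat c_j,\hat G_l]-[\hat c_j,\hat a_l]$. By \eqref{comm}, the first commutator is nonnegative, and the second is zero for $l\neq j$ and a bounded multiplication operator for $l=j$. The linear part of \eqref{ode} therefore becomes a nonnegative operator after adding a multiple of the identity. The source term is nonnegative, so the solution is too.

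(b) Since the $c_l$ commute,
\[
\frac{d}{dt}\,c_j\mu_t=c_jL\mu_t=L\,c_j\mu_t-\sum_l[c_j,r_l]\,c_l\mu_t+\lambda[c_j,G_0]\,\mu_t,\qquad c_j\mu_0=0 .
\]
Applying $S$ to \eqref{ode} shows that $(Sm_j)_j$ solves the same system, whose solution is unique.

(c) Each $h\in\{\hat G_0,\hat r_1,\dots,\hat r_N\}$ commutes with $L_1$ and with every $\hat r_j$. Hence
\[
\hat Lh=h\hat L-\sum_j\hat r_j[\hat c_j,h].
\]
Apply $\hat r_j$ to \eqref{ode}, sum over $j$, and use this identity with $h=\hat r_l$ and with $h=\hat G_0$. The result is
\[
\frac{d}{dt}\sum_j\hat r_jm_j=\hat L\sum_l\hat r_lm_l+\lambda\big(\hat G_0\hat L-\hat L\hat G_0\big)\hat\mu_t ,
\]
that is, $\dot m_0=\hat Lm_0$. As $\hat L$ is a Markov generator and $m_0(0)=\lambda\hat G_0\hat\mu_0\geq0$, the claim follows.
\end{proof}

The operators in (c) do not move $x$, so (c) can be read for each $x$ separately. The next lemma uses the familiar correspondence between solutions of flow equations and occupation measures of randomized policies; see \cite{alt}.

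\begin{lemma}\label{flow}
Let $w\geq0$, and let $\nu_0,\dots,\nu_N$ be finite nonnegative measures on $\Z^N$ such that
\[
\nu_0+\sum_{j=1}^Na_j\nu_j=w\,G_0\delta_0+\sum_{j=1}^NG_j\nu_j .
\]
Then $\sum_y\nu_j(y)\phi(y)\leq w\,ET_j\;E\phi(T^{(j)}-e_j)$ for $j\geq1$ and every nondecreasing $\phi\geq0$. If $|A_k|\leq1$ a.s.\ for all $k$, then $\nu_1,\dots,\nu_N$ are concentrated at $0$.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Take $\nu_j=m_j(t)(x,\cdot)$ and $w=\lambda\mu_t(x)$. For every $x$ and every nondecreasing $\phi\geq0$ we obtain
\begin{equation}\label{key}
\sum_ym_j(t)(x,y)\,\phi(y)\leq\gamma_j\,\mu_t(x)\,E\phi(T^{(j)}-e_j).
\end{equation}

We also need a lower bound. Evaluate \eqref{ode} at $(0,y)$, and discard the nonnegative terms other than the source. With $C_y=\lambda+\sum_l\theta_l(y_l+1)$, or any larger constant,
\[
\dot m_j(t)(0,y)\geq-C_y\,m_j(t)(0,y)+\lambda\theta_j(1)P(A_0=y+e_j)\,\mu_t(0).
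\]
Since $\mu_t(0)$ is nonincreasing, this gives
\begin{equation}\label{low}
m_j(t)(0,y)\geq\lambda\theta_j(1)P(A_0=y+e_j)\,\mu_t(0)\,\frac{1-e^{-C_yt}}{C_y}.
\end{equation}

\subsection{The stationary regime}
\begin{proof}[Proof of Theorem \ref{main}]
Choose $K_0$ with $\theta_j(K_0)>\gamma_j$ for all $j$. For $K\geq K_0$, let $\mu_t^K$ and $m_j^K(t)$ be the objects of Subsection \ref{prel} for the bounded rates $\theta_j(\cdot\wedge K)$. Let $\mu_t$ now denote the law of the original network started empty. Since it does not explode, $\mu_t^K\to\mu_t$ in $\ell^1$ as $K\to\infty$.

\emph{Tightness.} For $n\geq K_0$ and $k\geq1$, Lemma \ref{lift}(b) and \eqref{key} give
\[
\theta_j(K_0)\,\mu_t^K\{x_j>n\}\leq m_j^K(t)\{x_j+y_j\geq n\}\leq\gamma_j\,\mu_t^K\{x_j>n-k\}+\gamma_jP(T_j^{(j)}>k).
\]
Thus $\ell=\lim_n\sup_{K,t}\mu_t^K\{x_j>n\}$ satisfies $(\theta_j(K_0)-\gamma_j)\ell\leq\gamma_jP(T_j^{(j)}>k)$ for every $k$, and so $\ell=0$. Hence $(\mu_t)_{t\geq0}$ is tight. As $0$ can be reached from every state, it follows that $0$ is positive recurrent, that there is a unique stationary distribution $p$, and that $\mu_t\to p$ in $\ell^1$.

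\emph{Passage to the limit.} Choose $t_n\to\infty$ and $K_n\to\infty$ such that $\mu_{t_n}^{K_n}\to p$. By \eqref{key}, the measures $m_j^{K_n}(t_n)$, $j\geq1$, are bounded and tight. Along a subsequence they converge in $\ell^1$ to measures $m_j\geq0$. The limits satisfy
\begin{equation}\label{lim}
(Sm_j)(x)=\theta_j(x_j+1)\,p(x+e_j),\qquad m_0:=\lambda\hat G_0(p\otimes\delta_0)-\sum_j\hat r_jm_j\geq0,
\end{equation}
and, by Fatou's lemma, also \eqref{key} with $p$ in place of $\mu_t$. In particular the $x$-marginal of $m_j$ is at most $\gamma_jp$, and the total mass of $m_j$ is $\gamma_j':=E\theta_j(X_j)<\infty$.

\emph{Identification of the marginal.} The balance equations for $p$ read
\[
\lambda(G_0-I)p=\sum_jr_jSm_j .
\]
Integrate $x_k\wedge n$ against both sides, and let $n\to\infty$. A transition with batch $A_j$ changes this function by at most $1+|A_j|$, so dominated convergence gives $\lambda EA_0=\gamma'(I-M)$. Hence $\gamma'=\gamma$. The $x$-marginal of $m_j$ is at most $\gamma_jp$ and has mass $\gamma_j$, so it equals $\gamma_jp$.

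Let $(X,Y^{(j)})$ have law $m_j/\gamma_j$. Then $X$ has law $p$, and $X+Y^{(j)}\eqd X^{(j)}$ by \eqref{lim}. Property (i) is the limit of \eqref{key}. Property (iii) is the limit of \eqref{low}, with $C_y$ computed from the original rates.

For (ii), note that $m_0(x,\cdot)$ has mass $\lambda p(x)$. The same truncation shows that its first moment is $p(x)(\lambda EA_0-\gamma(I-M))=0$. Thus $m_0(x,\cdot)=\lambda p(x)\delta_0$, and taking generating functions in $y$ in the definition of $m_0$ gives \eqref{ident}.

For (iv), suppose that $X^{(i)}\eqd X$ for all $i$. Testing against a bounded strictly increasing function shows that $Y^{(i)}=0$ a.s. By \eqref{ident}, $\lambda g_0+\sum_i\gamma_ig_i$ is then affine. All the $g_k$ have nonnegative coefficients, so $|A_k|\leq1$ for all $k$. The converse follows from the last assertion of Lemma \ref{flow}, applied to \eqref{lim}.
\end{proof}

\subsection{Extension to trajectories}
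\begin{proof}[Proof of Theorem \ref{path}]
The ordered coupling of Subsection \ref{prel} also exists for unbounded rates. By this coupling and the Markov property, the conditional expectation of $F$ given $X(0)$ and the states $X(t_l)$ with $t_l<0$ is again nondecreasing. We may therefore assume $t_1<\dots<t_k=0$. It suffices to prove
\begin{equation}\label{pathineq}
E[\theta_i(X_i(0))H]\leq\gamma_i\,EH
\end{equation}
for $H=\sup F-F$, which is nonnegative and nonincreasing.

Take bounded rates and an empty start, and fix $t>-t_1$. At each time $t+t_l$, $l<k$, append to the state a frozen copy of its current value. At the same time, in $m_j$, append to the first variable a frozen copy of the current $x$, and to the second a frozen copy of the current $y+e_j$. Between these times use \eqref{ode}, still with $\hat\mu=\mu\otimes\delta_0$. The operator $S$ adds all corresponding coordinates, and the other operators ignore the frozen ones.

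Copying clearly preserves Lemma \ref{lift}(a). It preserves (b), because just after copying, $c_j\mu$ is supported on states whose new frozen part equals the current part plus $e_j$. After the frozen $y$-coordinates are summed out, copying acts on the first variable alone and commutes with the shifts of $y$. It therefore preserves (c) for the summed measures. Between copying times, the proof of Lemma \ref{lift} is unchanged.

Lemma \ref{flow} with $\phi=1$ now shows that the first marginal of $m_i(t)$ is at most $\gamma_i$ times the law of $\xi=(X(t+t_1),\dots,X(t+t_k))$. By (b) and the monotonicity of $H$,
\[
E[\theta_i(X_i(t))H(\xi)]\leq\sum_{x,y}m_i(t)(x,y)\,H(x)\leq\gamma_i\,EH(\xi),
\]
where $x$ and $y$ include the frozen coordinates. Apply this to the rates $\theta_j(\cdot\wedge K)$, and let first $K\to\infty$ and then $t\to\infty$. The law of $\xi$ converges in $\ell^1$, and Fatou's lemma gives \eqref{pathineq}.
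\end{proof}

\section{The asymmetrical retrial system}\label{asym}
We return to the batches \eqref{gk}. Here $M_{ij}=\bar b_i\lambda_j$ has spectral radius $\rho=\sum_i\lambda_i\bar b_i$. For $\rho<1$, \eqref{traffic} gives
\[
\gamma_i=\eta\lambda_i,\qquad \eta=\frac{\lambda\bar b_0}{1-\rho},
\]
so our assumptions become
\begin{equation}\label{rstab}
\rho<1,\qquad \eta\lambda_i<\theta_i(\infty),\quad i=1,\dots,N.
\end{equation}
The mean busy time per unit of idle time is $\lambda\bar b_0+\sum_i\gamma_i\bar b_i=\eta$, so the server is idle with probability $1/(1+\eta)$.

The vector $X$ describes the orbits given an idle server. It is also what a primary customer sees when it is admitted at once. The vector $X^{(i)}$ is what a successful retrial of class $i$ leaves behind. Let $X^{\mathrm b}$ describe the orbits given a busy server, which is what a blocked arrival sees.

\begin{theorem}\label{ret}
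Assume \eqref{mono} and \eqref{rstab}, and let $f$ be bounded, nondecreasing and not constant on $\Z^N$. Then, for every $i$,
\[
Ef(X^{(i)})>Ef(X),\qquad Ef(X^{\mathrm b})>Ef(X),
\]
and no two components of $X$ are independent. Under the constant policy,
\begin{equation}\label{strict}
E[f(X)\mid X_i=0]\ <\ Ef(X)\ <\ E[f(X-e_i)\mid X_i>0],
\end{equation}
and \eqref{orth} holds with $u_i=\eta\lambda_i/\theta_i$, strictly when $|k|\geq2$ and when $J$ has at least two elements, respectively.
\end{theorem}
\begin{proof}
There is $y$ with $f(y)>f(0)$. Since $P(B_0>0)>0$, the batch $A_0$ has full support, and Theorem \ref{main}(iii) gives $P(X=0,Y^{(i)}=y)>0$. Hence $Ef(X+Y^{(i)})>Ef(X)$. For $f(x)=\mathbf 1_{x_j>0}$ with $j\neq i$, this says that $\theta_i(X_i)$ and $\mathbf 1_{X_j>0}$ have positive covariance, so $X_i$ and $X_j$ are dependent.

Given a busy server, the customer in service is primary with probability $\lambda\bar b_0/\eta$, and comes from orbit $i$ with probability $\gamma_i\bar b_i/\eta>0$. The length of a service is independent of the orbits at its start, which are therefore distributed as $X$ and $X^{(i)}$, respectively. The orbits only grow during a service, so $Ef(X^{\mathrm b})>Ef(X)$.

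The remaining claims follow as in Corollary \ref{single}, now with strict inequalities.
\end{proof}

The generating function $\Pi(z_1,z_2)$ of \cite{dim} refers to service completion epochs. Idle periods spent in state $x$ end at rate $\lambda+\sum_i\theta_i(x_i)$, so its coefficients are
\begin{equation}\label{emb}
\pi_x=\frac{\lambda+\sum_i\theta_i(x_i)}{\lambda(1+\eta)}\,p(x).
\end{equation}
For the two-class model of \cite{dim}, Theorem \ref{ret} therefore gives
\begin{equation}\label{pi00}
\Pi(0,0)\ >\ \frac{1}{1+\eta}\Big(1-\frac{\eta\lambda_1}{\theta_1}\Big)\Big(1-\frac{\eta\lambda_2}{\theta_2}\Big).
\end{equation}
The right side involves the service times only through their means.

\section{Explicit expressions for the symmetrical model}\label{sym}
Let $N\geq2$ and $\lambda_i=\lambda/N$, and take the constant policy with $\theta_i=\theta/N$. Let $B_1,\dots,B_N$ have a common distribution with moments $\bar b$ and $\bar b^{(2)}<\infty$, and let $\bar b_0^{(2)}<\infty$. For $N=2$ this is the modified symmetrical model of \cite{dim}. Assume $\rho=\lambda\bar b<1$ and $u=\eta\lambda/\theta<1$, and put
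\[
\zeta=\frac{\lambda\bar b_0^{(2)}}{2\bar b_0}+\frac{\lambda^2\bar b^{(2)}}{2(1-\rho)} .
\]
As in \cite[Section 6]{dim}, symmetry closes the moment equations.

\begin{proposition}\label{expl}
In this model $EY_j^{(i)}=\zeta/N$ for all $i,j$. For $j\neq i$,
\[
E[X_j\mid X_i=0]=\frac{u}{1-u},\qquad EX_j=\frac{u\,(1+\zeta/N)}{1-u},\qquad E[X_j\mid X_i>0]=\frac{u+\zeta/N}{1-u}.
\]
\end{proposition}
\begin{proof}
The batches have finite second moments, so $E|T|^2<\infty$, and $E|Y^{(i)}|<\infty$ by Theorem \ref{main}(i). From $(X_i\mid X_i>0)\eqd1+X_i+Y_i^{(i)}$ we get
\[
E(X_i\wedge n)\leq u\big(1+E(X_i\wedge n)+EY_i^{(i)}\big).
\]
Hence $EX_i<\infty$, and then $EX_i=u(1+EY_i^{(i)})/(1-u)$.

By symmetry, $EY_j^{(i)}=EX_j^{(i)}-EX_j=\alpha_0+\alpha_1\mathbf 1_{i=j}$ for two constants $\alpha_0,\alpha_1$. Average \eqref{ident} over $x$, put $z_j=1-s_j$, and compare the terms of second order as $s\downarrow0$:
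\[
\frac{\eta\lambda}{N}\sum_i\Big(s_i-\frac{\rho}{N}|s|\Big)\big(\alpha_0|s|+\alpha_1s_i\big)=\frac{\lambda^2}{2N^2}\big(\lambda\bar b_0^{(2)}+\eta\lambda\bar b^{(2)}\big)|s|^2 .
\]
The forms $\sum_is_i^2$ and $|s|^2$ are linearly independent for $N\geq2$. Thus $\alpha_1=0$ and $\alpha_0=\zeta/N$. This gives $EX_j$ and $E[X_j\mid X_i>0]=EX_j+\zeta/N$. The remaining formula follows from $P(X_i>0)=u$.
\end{proof}

A successful retrial therefore leaves behind, on average, $\zeta$ more customers than an admitted primary customer sees, whatever the values of $N$ and $\theta$. Given that one orbit is empty, every other orbit has exactly the mean of an $M/M/1$ queue with load $u$, whatever the variances of the service times.

\section{A numerical example}\label{num}
We use the setting of \cite[Section 7]{dim}: two symmetrical classes, with all service times $\mathrm{Erlang}(2,\mu)$. For $\lambda=1$ and $\mu=4$ we have $\rho=1/2$, $\eta=1$, $u=1/\theta$ and $\zeta=3/4$. Proposition \ref{expl} and \eqref{pi00} give the following exact values.
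\begin{center}
\begin{tabular}{c|ccc|c}
$\theta$&$E[X_2\mid X_1=0]$&$EX_2$&$E[X_2\mid X_1>0]$&lower bound on $\Pi(0,0)$\\\hline
$4$&$1/3$&$11/24$&$5/6$&$9/32$\\
$2$&$1$&$11/8$&$7/4$&$1/8$\\
$5/4$&$4$&$11/2$&$47/8$&$1/50$
\end{tabular}
\end{center}
While both orbits are occupied, their increments have covariance $(3-5\theta)/32$ per unit of idle time, which is negative in every row. Thus the two orbits tend to move in opposite directions, and yet an empty orbit signals a short competitor. As a check, for $\theta=2$ formula \eqref{emb} gives the mean orbit length $29/16$ at completion epochs, in agreement with the expression in \cite[Section 6]{dim}.

\section{Conclusion and future work}
With batches and branching the arrival theorem is no longer an identity, but for nondecreasing service rates it remains true as an inequality. In the retrial system with constant policy, observed at an idle server, an empty orbit is therefore always good news for the other orbits.

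Two questions remain open. First, the batches in Proposition \ref{cex} are not of the mixed Poisson form \eqref{gk}. We do not know whether, under the constant policy, the orbit lengths are associated, or even whether $\mathrm{Cov}(X_i,X_j)\geq0$ in general. Second, \eqref{strict} is a statement about idle instants, and we have not proved its analogue at arbitrary times or at service completion epochs.

\section*{Appendix}
\paragraph{Proof of Lemma \ref{flow}}
Put $\nu=\nu_0+\sum_ja_j\nu_j$, and define a killed Markov chain on $\Z^N$ as follows. In a state $y$ with $\nu(y)>0$, choose type $j$ with probability $(a_j\nu_j)(y)/\nu(y)$ and move to $y-e_j+A_j$. With the remaining probability, or if $\nu(y)=0$, kill the chain. If $Q$ is its transition kernel, then $\nu Q=\sum_jG_j\nu_j$, and the hypothesis becomes
\[
\nu=w\,G_0\delta_0+\nu Q .
\]
The chain explores a Galton-Watson forest. Its state counts the individuals who have been born but not yet treated, and a step of type $j$ treats one such individual of type $j$ and reveals its offspring. The forest is finite, so from every initial state the chain is killed after finitely many steps. As $\nu$ is finite, the mass of $\nu Q^n$ tends to zero, and iteration gives
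\[
\nu=w\sum_{n\geq0}(G_0\delta_0)Q^n .
\]
Consequently $\nu_j(y)$ is $w$ times the expected number of steps of type $j$ made from $y+e_j$, for the chain started from $A_0$. This chain explores one family. It makes at most $T_j$ steps of type $j$, and its state never exceeds $T$. Therefore
\[
\sum_y\nu_j(y)\phi(y)\leq w\,E\big[T_j\,\phi(T-e_j);\,T_j\geq1\big]=w\,ET_j\;E\phi(T^{(j)}-e_j).
\]
If all $|A_k|\leq1$, there is never more than one untreated individual, so $\nu_j(y)=0$ for $y\neq0$. \qed

\paragraph{Proof of Proposition \ref{cex}}
Stations $1$ and $2$ have rate $1$, and stations $3,\dots,6$ have rate $\delta<1$. The batches $2e_1+e_3$ and $2e_2+e_3$ each arrive at rate $\varepsilon<\delta/14$. A customer at station $3$ follows the route $3\to4\to5\to6$, and then joins station $1$ or $2$ with equal probabilities. Customers served at station $1$ or $2$ leave. Condition \eqref{stab} holds.

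By the regenerative formula, $p(x)/p(0)$ is the total weight of the paths from $0$ to $x$ that do not return to $0$. The weight of a path is the product, over its steps, of the transition rate divided by the total rate out of the state entered.

Fix $\delta$ and let $\varepsilon\to0$. Each batch brings seven services, and a nonempty network completes services at rate at least $\delta$. After the $k$th batch of a busy cycle, the expected time until the network empties is thus at most $7k/(\delta-14\varepsilon)$, and another batch arrives before then with probability $O(\varepsilon)$. It follows that the paths with more than $k$ batches have total weight $O(\varepsilon^{k+1})$, and that $p(0)\to1$.

With one batch, the only way to reach $\{x_1\geq3\}$ is an arrival $2e_1+e_3$ followed by four slow moves that end at station $1$. By symmetry,
\[
P(X_1\geq3)P(X_2\geq3)=\frac{\varepsilon^2\delta^8}{4(1+\delta)^8}+O(\varepsilon^3).
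\]

The event $\{x_1\geq3,\,x_2\geq3\}$ requires at least two batches. With exactly two, they must be of different kinds, no customer may leave, and the two slow customers must end at different stations. Such a path has ten steps, namely an arrival and four slow moves for each batch. It is determined by the kind of the first batch, by the destination of the first slow customer, and by the order of the steps. Serving the slow customers in order of arrival, we record the order as a word with five letters F (first batch) and five letters S (second batch), in which no prefix has more S than F. There are $14,14,9,4,1$ such words that begin with exactly $m=1,2,3,4,5$ letters F.

The product of the transition rates along each path is $\varepsilon^2\delta^8/4$. Every state entered has total rate at least $1$. From the first S onwards, stations $1$ and $2$ are both busy, and the total rate is at least $2$. The weight of the path is therefore at most $2^{m-10}\varepsilon^2\delta^8/4$. Each word corresponds to four paths, so
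\[
P(X_1\geq3,X_2\geq3)\leq\frac{14\cdot2+14\cdot4+9\cdot8+4\cdot16+32}{1024}\,\varepsilon^2\delta^8+O(\varepsilon^3)=\frac{63}{64}\cdot\frac{\varepsilon^2\delta^8}{4}+O(\varepsilon^3).
\]
Choose $\delta$ with $(1+\delta)^8<64/63$, for instance $\delta=10^{-3}$, and then $\varepsilon$ small enough. \qed

\end{document}
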